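# The Exact Constant in State Tomography with Limited Entanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider learning a $d$-dimensional state to trace distance $\varepsilon$ by adaptively chosen measurements on at most $k$ copies each. Keskin, Luo, Majid, and Radzihovsky determined the copy complexity up to absolute constants. We determine the constant. As $\varepsilon\to0$ and $k/d^2\to0$, at any relative speed, the complexity is
$$(1+o(1))\,\frac{16}{9\pi^2}\,\frac{d^3}{g_k\varepsilon^2},$$
where $g_k$ is an explicit Plancherel average. If also $k\to\infty$, this equals $(\frac3{16}+o(1))\,d^3/(\sqrt k\varepsilon^2)$. The optimal success probability jumps from near zero to near one at this threshold.

The lower bound controls the spectrum of the score matrix of an arbitrary adaptive protocol. The upper bound is a one-step estimator built on Keyl's measurement. It works for every input and always outputs a state.

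## 1 Introduction

In state tomography, a learner measures copies of an unknown state $\rho$ on $\mathbb C^d$ and must describe $\rho$ to trace distance $\varepsilon$. The number of copies needed has order $d^2/\varepsilon^2$ if all of them can be measured together [HHJWY17, OW16]. It has order $d^3/\varepsilon^2$ if they are measured one by one [GKKT20, CHLLS23].

Chen, Li, and Liu [CLL24] gave the first tradeoff for measurements on $k$ copies. Pelecanos, Spilecki, and Wright [PSW26] proved the upper bound in
$$n^\star(d,k,\varepsilon)\asymp\max\Big\{\frac{d^3}{\sqrt k\,\varepsilon^2},\frac{d^2}{\varepsilon^2}\Big\}.\tag{1}$$
The lower bound, for all $k$ and small $\varepsilon$, is the main theorem of Keskin, Luo, Majid, and Radzihovsky [KLMR26]. Nayak and Zhou [NZ26] proved it independently and added the dependence on rank.

These results leave the constant undetermined. They do not say, for example, how many copies are saved by measuring triples instead of pairs. We therefore ask:

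> *What is the leading term of the copy complexity when measurements are limited to $k$ copies?*

### 1.1 Our Results

We answer this for all $k=o(d^2)$, which is the whole range in which the limit on $k$ raises the order of (1). The model is that of [KLMR26].

**Definition 1.1 ($k$-copy protocols).** In round $j$, a protocol uses its randomness and earlier outcomes to choose, measurably, a size $t_j\le k$ and a POVM on $t_j$ new copies. Outcome spaces are standard Borel, and only classical data passes between rounds. The protocol uses at most $n$ copies if $\sum_jt_j\le n$ almost surely.

**Problem 1.2 (Tomography).** For every input $\rho$, output a state $\widehat\rho$ with $\frac12\|\widehat\rho-\rho\|_1\le\varepsilon$ with probability at least $2/3$. The least sufficient number of copies is $n^\star(d,k,\varepsilon)$.

Let $f^\lambda$ count the standard Young tableaux of shape $\lambda$, and define
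$$g_k=\frac1k\sum_{\lambda\vdash k}\frac{(f^\lambda)^2}{k!}\sum_i\lambda_i^2,\qquad n_0=\frac{16}{9\pi^2}\,\frac{d^3}{g_k\varepsilon^2}.$$
The first values are $g_1=1$, $g_2=3/2$, $g_3=16/9$, and $g_4=49/24$.

**Theorem 1.3 (Sharp threshold).** *For every $\eta\in(0,1)$ there is $c>0$ such that the following hold whenever $1\le k\le cd^2$ and $0<\varepsilon\le c$.*

1. *For every $k$-copy protocol using at most $(1-\eta)n_0$ copies, there is a state on which it reaches trace distance $\varepsilon$ with probability at most $\eta$.*
2. *Some $k$-copy protocol using at most $(1+\eta)n_0$ copies outputs, on every input, a state within trace distance $\varepsilon$ with probability at least $1-\eta$.*

**Corollary 1.4 (Exact copy complexity).** *As $\varepsilon\to0$ and $k/d^2\to0$, we have $n^\star=(1+o(1))n_0$. If also $k\to\infty$, then*
$$n^\star(d,k,\varepsilon)=\Big(\frac3{16}+o(1)\Big)\frac{d^3}{\sqrt k\,\varepsilon^2}.$$

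Thus $g_k$ is the exact asymptotic gain over single-copy protocols. The difficulty is already present near the maximally mixed state.

**Corollary 1.5 (Local lower bound).** *The state in part 1 of Theorem 1.3 can be chosen with $\|\rho-I/d\|_{\rm op}\le C_\eta\varepsilon/d$.*

We do not determine the constant for fixed $\varepsilon$, or for $k\gtrsim d^2$, where (1) has the unrestricted order.

**Organization.** Section 2 outlines the proof, Section 3 discusses earlier work, and Section 4 collects tools. Section 5 reduces the results to two propositions. Section 6 proves the lower bound from estimates for one block, which are established in Section 7. Section 8 gives the protocol.

## 2 Technical Overview

Put $a=\sqrt{d^3/(ng_k)}$. We show that the optimal error $\|\widehat\rho-\rho\|_1$ is asymptotically $\kappa a$, where $\kappa=8/(3\pi)$ is the first absolute moment of the semicircle law.

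### 2.1 The Lower Bound from the Spectrum of the Score

The trace of the Fisher information sets the scale $a$. The trace norm of the error also depends on the shape of its spectrum, so more is needed to obtain $\kappa$.

We test the rescaled error $X$ against $f(S)$, where $S$ is the score matrix of the transcript and $f$ is a smoothed sign function. Adaptivity makes $S$ hard to analyze. We therefore repeat each chosen measurement once more, without letting the protocol see the result. The score $S'$ of the repetitions is conditionally a sum of independent matrices.

Along the path $S\cos\theta+S'\sin\theta$, two integrations by parts cancel all terms involving the Fisher information. This expresses the correlation of $X$ with $f(S)$ through the resolvent of $S'$. An elementary inequality then shows that the semicircle law is the extremal case.

### 2.2 Smoothing One Block

The cancellation requires a bound on the Hessian of each block's log-likelihood. We obtain it by giving the learner an extra observation, generated by a short Brownian motion on $GL_d$. This controls the Hessian and preserves the leading constant in the Fisher information bound. No relation between $k$ and $\varepsilon$ is needed.

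### 2.3 The Protocol

A rough estimate locates the large eigenvalues of $\rho$, and a channel removes them. On the resulting state, the outcome of Keyl's measurement can be coupled closely to a Haar unitary, and one Newton step has semicircular error. Projecting onto states could double that error. We avoid this loss by estimating the nearly null corner of $\rho$ separately.

## 3 Related Work

**Rates.** The results of [CLL24, PSW26, PSTW25, KLMR26, NZ26] hold up to constant or logarithmic factors. From [CLL24, KLMR26] we take the idea of expressing a block score through the sum of one-copy marginals and bounding it on Schur subspaces. Truncated Gaussian priors appear in [CHLLS23], and a smoothly truncated one is used with the van Trees inequality in [NZ26].

**Constants.** The ratio $g_2/g_1=3/2$ agrees with the Fisher information inequalities of Gill and Massar [GM00] and Zhu and Hayashi [ZH18]. Highest-weight measurements on more copies are studied in [Zhu12]. Zhu and Englert [ZE11] used the semicircle law to predict the mean trace distance of linear inversion for particular single-copy measurements. Their prediction corresponds to our constant at $k=1$, but it is not a lower bound over protocols. The asymptotics of $g_k$ are equivalent to a computation of Romik [Rom05].

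**Estimators.** Applying Keyl's measurement [Key06] blockwise, after making the state spectrally bounded, is the strategy of [CLL24]. We combine it with Le Cam's one-step correction. Our rough estimator, Lemma 8.1, adapts the unbiased estimators of [PSW26, PSTW25, NZ26] and the relative error bounds of [PSTW26]. We do not claim it as a contribution.

**Probabilistic tools.** The repeated measurements form a decoupled tangent sequence [dlPG99]. The smoothing uses the linear stochastic Schrödinger equation [BG09] in the manner of stochastic localization [Eld13]. Lemma 6.3 uses the matrix Dyson equation [HT05] under a covariance condition of the kind identified in [BBvH23].

## 4 Preliminaries

### 4.1 Matrices and Asymptotics

Let $\mathcal H$ be the real space of Hermitian $d\times d$ matrices, with $\langle A,B\rangle=\operatorname{Tr}AB$ and orthonormal basis $(e_b)$. Then $\sum_be_bBe_b=\operatorname{Tr}(B)I$ and $\sum_be_b\otimes e_b=\mathrm{Swap}$. Schatten norms are written $\|\cdot\|_p$, with $\|\cdot\|_F=\|\cdot\|_2$. Set
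$$\tau=d^{-1}\operatorname{Tr},\qquad |B|_p=d^{-1/p}\|B\|_p,\qquad B^\circ=B-\tau(B)I.$$

For a linear map $J$ on $\mathcal H$, let $\mathbf{tr}\,J$ be its trace divided by $d^2$. Its operator norm is $\|J\|$ and its unnormalized Hilbert–Schmidt norm is $\|J\|_{\rm HS}$. Write $|B)(B|$ for the map $w\mapsto\langle B,w\rangle B$.

The *normalized covariance* of a centered random $N\in\mathcal H$ is $J=d\,\mathbb E|N)(N|$, so that $\mathbf{tr}\,J=\mathbb E|N|_2^2$. A GUE matrix is Gaussian with $J=\mathrm{Id}$. It satisfies $\mathbb E|N|_1\to\kappa$, and $\|N\|_{\rm op}\to2$ in probability.

Call a sequence of triples $(d,k,n)$ *admissible* if
$$k/d^2\to0,\qquad a=\sqrt{d^3/(ng_k)}\to0,$$
and $k$ is either constant or tends to infinity. From now on, limits are taken along such a sequence. Error terms are uniform over states, protocols, and histories, but may depend on parameters declared fixed. A *net* is a $1/4$-net of the unit sphere of $\mathbb C^r$ with at most $9^{2r}$ points.

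### 4.2 Schur–Weyl Duality and Plancherel Measure

For $\lambda\vdash t$, let $\lambda'$ be the conjugate partition and $\|\lambda\|^2=\sum_i\lambda_i^2$. Let $\Pi_\lambda$ project onto the Schur subspace of $(\mathbb C^d)^{\otimes t}$ indexed by $\lambda$. Let $\Gamma(w)$ be the sum of the $t$ operators that apply $w$ to one tensor factor. For a unit vector $u$, define $G(u)\succeq0$ and a map $\mathcal C(u)\succeq0$ on $\mathcal H$ by
$$\langle G(u),w\rangle=u^\dagger\Gamma(w)u,\qquad\langle w,\mathcal C(u)w\rangle=u^\dagger\Gamma(w)^2u-\langle G(u),w\rangle^2 .$$

**Fact 4.1 (Standard; see [OW16, CLL24]).**

1. The distribution $\operatorname{Tr}(\Pi_\lambda\rho^{\otimes t})$ is that of the RSK shape of $t$ independent letters drawn from the spectrum of $\rho$.
2. On the range of $\Pi_\lambda$, the operator $\sum_{i\ne j}\mathrm{Swap}_{ij}$ equals $\|\lambda\|^2-\|\lambda'\|^2$. Hence $\sum_b\Gamma(e_b)^2$ is a scalar $c_\lambda\le td+t^2$ there.
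3. Every weight of this subspace is majorized by $\lambda$. Hence so is the spectrum of $G(u)$, for each unit $u$ in it.

**Lemma 4.2.** *Let $\lambda$ have the distribution in Fact 4.1.*

1. *For integers $m\ge30\sqrt t$, we have $\Pr[\lambda_1'\ge m]\le e^{-m}$. The same holds for $\lambda_1$ if $\|\rho\|_{\rm op}\le t^{-1/2}$.*
2. *Both $\mathbb E\|\lambda\|^2$ and $\mathbb E\|\lambda'\|^2$ are within $t^2\operatorname{Tr}\rho^2$ of $tg_t$.*
3. *The sequence $g_t$ is nondecreasing, and $g_t\sim\frac{256}{27\pi^2}\sqrt t$. In particular, $g_t\asymp\sqrt t$.*

*Proof.* (1) The lengths of the longest strictly decreasing and weakly increasing subwords are $\lambda_1'$ and $\lambda_1$. Any $m$ given letters decrease strictly with probability at most $1/m!$. They increase weakly with probability
$$\frac1{m!}\sum_{\sigma\in S_m}\prod_{\text{cycles }c}\operatorname{Tr}\rho^{|c|}\le\frac{(1+m\|\rho\|_{\rm op})^m}{m!}.$$
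Take a union bound and use $\binom tm/m!\le(e^2t/m^2)^m$.

(2) Breaking ties between equal letters at random produces a uniform permutation, whose shape has Plancherel measure $(f^\lambda)^2/t!$. By Greene's theorem [Gre74], $\lambda$ dominates that shape. Plancherel measure is invariant under conjugation, so $\mathbb E\|\lambda'\|^2\le tg_t\le\mathbb E\|\lambda\|^2$. By Fact 4.1, the outer terms differ by $t(t-1)\operatorname{Tr}\rho^2$.

(3) By the same invariance, $tg_t$ is the Plancherel expectation of $\sum_{(i,j)\in\lambda}(i+j-1)$. The hook walk [GNW79] starts at a uniform box and moves right or down until it reaches a corner. Deleting that corner leaves a Plancherel diagram of size $t-1$. Since $i+j$ increases along the walk, $tg_t-(t-1)g_{t-1}\ge g_t$, which is monotonicity.

In the coordinates $(j-i,i+j)/\sqrt t$, the boundary of a Plancherel diagram converges uniformly in probability to $\Omega(u)=\frac2\pi(u\arcsin\frac u2+\sqrt{4-u^2})$ on $[-2,2]$, and to $|u|$ elsewhere [LS77, VK77]. The union bound in (1) also applies to permutations and gives uniform integrability. Therefore
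$$g_t/\sqrt t\to\frac14\int_{-2}^2(\Omega(u)^2-u^2)\,\mathrm du=\frac{256}{27\pi^2}.\qquad\square$$

### 4.3 Sums of Independent Matrices

Call $\Phi:\mathcal H\to\mathbb R$ *regular* if, with $C$ independent of $d$ and $Z$,
$$|D^p\Phi(Z)[B_1,\dots,B_p]|\le C\prod_i|B_i|_p\qquad(p=1,2,3).$$
Its *gradient* $W$ is defined by $D\Phi(Z)[B]=\tau(W(Z)B)$. Then $\|W\|_{\rm op}\le C$ and $\|DW\|\le C$.

For $y>0$, let $R_y(Z)=(y+iZ)^{-1}$. By Hölder's inequality, a fixed real polynomial in the real and imaginary parts of $\tau(BR_y(Z))$ is regular when $\|B\|_{\rm op}$ and $1/y$ are bounded. For fixed $\alpha\in(0,1)$, define the odd function
$$f(z)=\frac2\pi\int_\alpha^{1/\alpha}\frac{z}{z^2+y^2}\,\mathrm dy .$$
It satisfies $|f|\le1$ and $0\le|z|-zf(z)\le\alpha(1+z^2)$. The integrand is $\operatorname{Re}(iR_y)$, and $D(iR_y)[w]=R_ywR_y$. Hence the self-adjoint map $Df(Z)$ has norm at most $1/\alpha$, and
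$$\Lambda(Z):=\mathbf{tr}\,Df(Z)=\frac2\pi\int_\alpha^{1/\alpha}\operatorname{Re}\big[(\tau R_y(Z))^2\big]\,\mathrm dy.\tag{2}$$
The functions $\Lambda(Z)$, $\tau(Zf(Z))$, and $\tau(Bf(Z))$ with $\|B\|_{\rm op}$ bounded are all regular.

**Lemma 4.3 (Approximate integration by parts).** *Let $\Xi=\sum_j\xi_j$ have independent centered summands and normalized covariance $J$, and suppose $\sum_j\mathbb E|\xi_j|_3^3=o(1)$. For regular $\Phi$, deterministic $B$, $|c|\le1$, and $Z=B+c\Xi$,*
$$\mathbb E\,\tau(\Xi W(Z))=c\,\mathbb E\,\mathbf{tr}(DW(Z)J)+o(1).$$
*Moreover, $\mathbb E\Phi(\Xi)=\mathbb E\Phi(N)+o(1)$, where $N$ is centered Gaussian with the same covariance.*

*Proof.* Expand $D\Phi(Z)[\xi_j]$ about $Z-c\xi_j$, which is independent of $\xi_j$. Up to $O(\mathbb E|\xi_j|_3^3)$, its mean is $c\,\mathbb ED^2\Phi(Z-c\xi_j)[\tilde\xi_j,\tilde\xi_j]$, where $\tilde\xi_j$ is an independent copy. Moving the base point back to $Z$ costs the same order. Summing over $j$ proves the first claim.

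That identity is exact for $N$. Taking $N$ independent of $\Xi$, it follows that $\mathbb E\Phi(\Xi\cos\theta+N\sin\theta)$ has derivative $o(1)$ in $\theta$. $\square$

## 5 Proof of the Main Theorem

**Proposition 5.1 (Lower bound).** *For $\kappa_0<\kappa$ and $\eta>0$, there is $L=L(\kappa_0,\eta)$ such that the following holds eventually along any admissible sequence. Every protocol using at most $n$ copies has an input with $\|d\rho-I\|_{\rm op}\le3La$ and $\Pr[\|\widehat\rho-\rho\|_1\le\kappa_0a]\le\eta$.*

**Proposition 5.2 (Upper bound).** *For $\kappa_0>\kappa$ and any admissible sequence, some protocol using at most $n$ copies outputs a state with $\|\widehat\rho-\rho\|_1\le\kappa_0a$ with probability $1-o(1)$, uniformly in $\rho$.*

*Proof of Theorem 1.3 and Corollaries 1.4 and 1.5.* Suppose one part of the theorem fails for some $\eta$ and every $c$. Choose counterexamples with $\varepsilon\to0$ and $k/d^2\to0$. After passing to a subsequence, $k$ is constant or diverges.

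Take $n=\lfloor(1\mp\eta)n_0\rfloor$, with the sign of the failing part. This sequence is admissible, and $2\varepsilon=(\sqrt{1\mp\eta}+o(1))\kappa a$. That contradicts the corresponding proposition. Keeping track of the input in Proposition 5.1 gives Corollary 1.5.

Corollary 1.4 follows from Lemma 4.2(3), since $\frac{16}{9\pi^2}\cdot\frac{27\pi^2}{256}=\frac3{16}$. $\square$

## 6 Adaptive Protocols and the Trace Norm

Fix $L\ge4$. For $x\in\mathcal H$ with $\|x\|_{\rm op}\le L$, put $A_x=I+ax/2$ and $\rho_x=A_x^2/\operatorname{Tr}A_x^2$. In operator norm,
$$d\rho_x=I+ax^\circ+O(a^2).\tag{3}$$
The next proposition is proved in Section 7.

**Proposition 6.1 (One block).** *The outcome of any POVM on $t\le k$ copies of $\rho_x$ is a function of a larger observation with positive density $p_x$, whose logarithm has bounded derivatives in $x$ for each $d$. The score $s=d^{-1}\nabla_x\log p_x$ and its normalized covariance $\mathcal J$ satisfy:*

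1. *$\mathbf{tr}\,\mathcal J\le(1+o(1))\,t/n$ and $\|\mathcal J\|\le(2d/g_k)\,t/n$.*
2. *$\mathbb E|s|_3^3=o(t/n)$ and $d^{-2}\,\mathbb E\|D_xs\|_{\rm HS}^2=o(t/n)$.*
3. *If $k$ is constant, then $\|s\|_F^3/d=o(t/n)$ for all outcomes, and $\mathbf{tr}|\mathcal J-\mathcal J^0|=o(t/n)$ for some $\mathcal J^0\succeq0$ not depending on $x$.*

**The prior.** Let $\chi$ equal one on $[0,3/4]$, vanish on $[1,\infty)$, and be linear in between. Draw $x$ with density
$$\mu(x)\propto\chi(\|x\|_{\rm op}/L)^2\exp(-8d\|x\|_F^2/L^2).$$
The Gaussian factor is the law of $L/4$ times a GUE matrix, so the cutoff removes mass $o(1)$. Hence $\tau(x)\to0$ in probability. The prior score $S_\mu=d^{-1}\nabla\log\mu$ is $-16x/L^2$ plus a cutoff term. Since $\|\cdot\|_{\rm op}$ is 1-Lipschitz, the cutoff term has expected squared $|\cdot|_2$-norm $O(d^{-3})$. Thus
$$(\mathbb E|S_\mu|_2^2)^{1/2}\le16/L+o(1).\tag{4}$$

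**Two scores.** Run the protocol on $\rho_x$. Let $Y$ consist of its randomness and the enlarged observations $Y_j$ from Proposition 6.1, padded with trivial rounds to length $n$. Let $s_j$ and $\mathcal J_j$ be the score and covariance of round $j$ given the past.

Given $(x,Y)$, draw independent observations $Y_j'$ from the experiments selected in each round, with scores $s_j'$. Set
$$S=\sum_js_j,\qquad S'=\sum_js_j',\qquad J=\sum_j\mathcal J_j .$$
Given $(x,Y)$, the summands of $S'$ are independent and centered, and $S'$ has normalized covariance $J$. Also $\mathbf{tr}\,J\le1+o(1)$.

Differentiating $\int p_x=1$ twice shows that $D_xs_j$ and $D_xs_j'$ have conditional mean $-\mathcal J_j$. Orthogonality of martingale differences and Proposition 6.1(2) give
$$\mathbb E\|D_xS+J\|_{\rm HS}^2+\mathbb E\|D_xS'+J\|_{\rm HS}^2=o(d^2).\tag{5}$$

We next define an orthogonal projection $P$ on $\mathcal H$ that depends on $Y$ but not on $x$.

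- If $k\to\infty$, let $P=\mathrm{Id}$ and $J_1=J$.
- If $k$ is constant, let $J^0=\sum_j\mathcal J_j^0$. Let $P$ be its spectral projection for $[0,\sqrt d]$, and let $J_1=PJ^0P$.

In both cases, Proposition 6.1 gives, uniformly in $(x,Y)$,
$$\begin{gathered}\mathbf{tr}(\mathrm{Id}-P)=o(1),\qquad\mathbf{tr}|PJP-J_1|=o(1),\qquad\|J_1\|=o(d),\\ \sum_j\mathbb E\big[|Ps'_j|_3^3\mid x,Y\big]=o(1).\end{gathered}\tag{6}$$
Put $Z_\theta=P(S\cos\theta+S'\sin\theta)$. We need two lemmas.

**Lemma 6.2 (Rotation identity).** *Let $\Phi=\Phi_{x,Y}$ be bounded and regular, uniformly in $(x,Y)$, with gradient $W$ Lipschitz in $x$. Uniformly in $\theta$,*
$$\frac{\mathrm d}{\mathrm d\theta}\mathbb E\Phi(Z_\theta)=\sin\theta\;\mathbb E\big[\mathbf{tr}(P\,\partial_xW)+\tau(S_\mu\,P(W))\big]+o(1).$$
*Here $W$ is evaluated at $Z_\theta$, and $\partial_x$ holds that argument fixed.*

**Lemma 6.3 (The semicircle is extremal).** *Let $N\in\mathcal H$ be centered Gaussian with normalized covariance $J$, where $\mathbf{tr}\,J\le1+o(1)$. Suppose $\mathbf{tr}|J-J_1|=o(1)$ for some $J_1\succeq0$ with $\|J_1\|=o(d)$. Let $m(y)$ be the positive root of $m^2+ym=1$. Uniformly for $y\in[\alpha,1/\alpha]$,*
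$$\mathbb E\operatorname{Re}\big[(\tau R_y(N))^2\big]\ge m(y)^2-o(1).$$

*Proof of Proposition 5.1.* Choose positive $\kappa_1,\kappa_2$ with $\kappa_0<\kappa_1<\kappa_2<\kappa$. The substitution $y=1/m-m$ gives $\frac2\pi\int_0^\infty m(y)^2\,\mathrm dy=\kappa$. Fix $\alpha$ so that
$$\kappa_3:=\frac2\pi\int_\alpha^{1/\alpha}m(y)^2\,\mathrm dy>\kappa_2.$$

We first truncate the estimate. Let $\hat x=(d\widehat\rho-I)/a$, let $Q$ be its spectral projector for $[-L^{3/2},L^{3/2}]$, and put $X=Q\hat xQ-x$. Testing $\hat x-x$ against $(I-Q)\operatorname{sign}(\hat x)$ gives $\tau(I-Q)\le|\hat x-x|_1/(L^{3/2}-L)$. Therefore
$$|X|_1\le|\hat x-x|_1+2L\,\tau(I-Q)\le\Big(1+\frac2{\sqrt L-1}\Big)|\hat x-x|_1 .$$
Let $\omega$ be the function of $|X|_1$ that equals one up to $\kappa_1$, vanishes from $\kappa_2$ on, and is linear in between. By (3) and $\tau(x)\to0$, for large $L$,
$$\Pr[\|\widehat\rho-\rho_x\|_1\le\kappa_0a]\le\mathbb E\omega+o(1).\tag{7}$$
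We also have $\omega|X|_2^2\le\omega|X|_1\|X\|_{\rm op}\le2L^{3/2}$.

We now apply Lemma 6.2 twice. In both applications, differentiating $\omega$ contributes a rank-one map to $\partial_xW$. That map has norm $O(1)$ because $\|\nabla_x\omega\|_F=O(d^{-1/2})$, so it contributes $o(1)$ to $\mathbf{tr}$. Write $\approx$ for equality up to $C_\alpha L^{-1/4}+o(1)$, where $C_\alpha$ depends only on $\alpha$.

First take $\Phi=\omega\Lambda(Z)$. By (4), for $0\le\theta\le\pi$,
$$\mathbb E\,\omega\Lambda(Z_\theta)\approx\mathbb E\,\omega\Lambda(PS').$$
Next take $\Phi=\omega\,\tau(Xf(Z))$, whose gradient is $W=\omega\,Df(Z)[X]$. Then $|W|_2\le2L^{3/4}/\alpha$. Apart from the rank-one term, $\partial_xW=-\omega Df(Z)$. By (4) and (6),
$$\frac{\mathrm d}{\mathrm d\theta}\mathbb E\,\omega\,\tau(Xf(Z_\theta))\approx-\sin\theta\;\mathbb E\,\omega\Lambda(Z_\theta).$$
Integrate over $[0,\pi]$. Since $Z_\pi=-Z_0$ and $f$ is odd,
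$$\mathbb E\,\omega\,\tau(Xf(Z_0))\approx\mathbb E\,\omega\Lambda(PS').$$

The left side is at most $\kappa_2\mathbb E\omega$. On the right, condition on $(x,Y)$, which determines $\omega$. By (2), (6), and Lemmas 4.3 and 6.3, the right side is at least $\kappa_3\mathbb E\omega-o(1)$. Hence
$$(\kappa_3-\kappa_2)\,\mathbb E\omega\le C_\alpha L^{-1/4}+o(1).$$
For large $L$, the probability in (7) is eventually below $\eta$. Some $\rho_x$ therefore has success probability below $\eta$, and (3) places it in the required neighborhood. $\square$

*Proof of Lemma 6.2.* Let $b$ be the expectation on the right side of the lemma, and let $q=\mathbb E\,\mathbf{tr}(DW\,PJP)$. The joint density of $(x,Y,Y')$ is Lipschitz and compactly supported in $x$, with logarithmic gradient $d\cdot(S_\mu+S+S')$. Integration by parts in $x$ gives
$$\mathbb E\,\tau\big((S_\mu+S+S')P(W)\big)=-\mathbb E\,\mathbf{tr}\big(P\,\partial_xW+P\,DW\,P(\cos\theta\,D_xS+\sin\theta\,D_xS')\big).$$
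By (5) and the bound on $\|DW\|$,
$$\mathbb E\,\tau((S+S')P(W))=-b+(\cos\theta+\sin\theta)q+o(1).$$
Lemma 4.3, applied to $PS'$ given $(x,Y)$, yields
$$\mathbb E\,\tau(S'P(W))=q\sin\theta+o(1).$$
Subtracting, $\mathbb E\,\tau(SP(W))=-b+q\cos\theta+o(1)$. The derivative we want is $\mathbb E\,\tau((S'\cos\theta-S\sin\theta)P(W))$, in which the terms containing $q$ cancel. $\square$

*Proof of Lemma 6.3.* Apply $J^{1/2}$ and $J_1^{1/2}$ to the same GUE matrix. By the Powers–Størmer inequality, the results have expected squared $|\cdot|_2$-distance at most $\mathbf{tr}|J-J_1|$. We may therefore assume $J=J_1$.

Put $v^2=\|J\|/d=o(1)$. Write $N=\sum_b\gamma_bA_b$ with independent standard normals $\gamma_b$, and let $\mathcal K(B)=\sum_bA_bBA_b$. Then
$$\|\mathcal K\|_{\rm HS}^2=\sum_{b,c}(\operatorname{Tr}A_bA_c)^2=\|J/d\|_{\rm HS}^2\le v^2d\,\mathbf{tr}\,J.$$

Let $R=R_y(N)$ and $M=\mathbb ER$. By symmetry, $M=\mathbb E\,y(N^2+y^2)^{-1}$, so $0\prec M\preceq I/y$. By Jensen's inequality, $\bar M=\tau M$ is at least $y/(y^2+\mathbf{tr}\,J)$.

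The derivative of $\gamma\mapsto R$ has norm at most $v/y^2$. The Gaussian Poincaré inequality therefore gives
$$\mathbb E|\tau R-\bar M|^2=o(1),\qquad\mathbb E|\mathcal K(R-M)|_2^2\le\frac{v^2\|\mathcal K\|_{\rm HS}^2}{dy^4}=o(1).$$
Gaussian integration by parts in $(y+iN)R=I$ gives $\mathbb E[\mathcal K(R)R]=I-yM$. Hence $|\mathcal K(M)M-(I-yM)|_2=o(1)$.

Work in an eigenbasis of $M$, with eigenvalues $M_i$, and put $\sigma_{ij}=\mathbb E|N_{ij}|^2$. The diagonal entries of the last estimate say that $\sum_j\sigma_{ij}M_iM_j=1-yM_i$, up to errors whose mean square over $i$ is $o(1)$. By AM–GM, $\bar M^3\ge M_iM_j(3\bar M-M_i-M_j)$. Multiply by $\sigma_{ij}/d$ and sum:
$$\bar M^3\,\mathbf{tr}\,J\ge\frac1d\sum_i(1-yM_i)(3\bar M-2M_i)-o(1)\ge\bar M-y\bar M^2-o(1).$$
The last step uses $\tau(M^2)\ge\bar M^2$. Thus $\bar M^2+y\bar M\ge1-o(1)$, so $\bar M\ge m(y)-o(1)$. $\square$

## 7 The Score of a Block Measurement

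Let $\mathsf B_r$ be standard Brownian motion in $\mathcal H$, and let $h_r\in GL_d$ solve the Itô equation
$$\mathrm dh_r=\mathrm d\mathsf B_r\,h_r+\tfrac d2h_r\,\mathrm dr,\qquad h_0=I.$$
Set $\delta=a^{1/4}$ and $\gamma=a/d$. Let $\zeta$ be the first time that $\|h_r-I\|_{\rm op}=\delta$. Let $r_*$ be the minimum of $\zeta$ and an independent uniform time in $[0,\gamma]$.

**Lemma 7.1 (Smoothing).** *Let $u_0$ be a unit vector in the range of $\Pi_\lambda$. Put $\psi_r=e^{-c_\lambda r}h_r^{\otimes t}u_0$ and $u_r=\psi_r/\|\psi_r\|$. Then $\mathbb E\|\psi_{r_*}\|^2=1$. If $\lambda_1\le d$ and $a$ is small, then*
$$\mathbb E\big[\|\psi_{r_*}\|^2\,\|\mathcal C(u_{r_*})\|_{\rm HS}^2\big]\le\|\lambda\|^2/\gamma+c_\lambda^2e^{-d}.$$

*Proof of Proposition 6.1.* **The larger observation.** Write the POVM as an operator density with respect to its trace measure. Pinching this density by the $\Pi_\lambda$ leaves the outcome law unchanged. Split the result into eigenvectors. Each refined outcome then carries a partition $\lambda$ and a unit vector $v$ in its Schur subspace, and $\int vv^\dagger\,\mathrm d\nu=I$ for a measure $\nu$ not depending on $x$.

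We additionally reveal $r_*$ and $h=h_{r_*}$. Relative to the product of $\nu$ and the law of $(r_*,h)$ defined above, give the whole observation the density
$$p_x=e^{-2c_\lambda r_*}\|h^{\otimes t}\Psi_xv\|^2,\qquad\Psi_x=(A_x/\|A_x\|_F)^{\otimes t}.$$
By Lemma 7.1, integrating out $(r_*,h)$ leaves $\|\Psi_xv\|^2$, which is the original law.

Let $u$ be the normalization of $(hA_x)^{\otimes t}v$, and abbreviate $G=G(u)$ and $\mathcal C=\mathcal C(u)$. We have $\|\rho_x\|_{\rm op}\le2/d$ and $t^2/d=o(t^{3/2})$. Fact 4.1 and Lemmas 4.2 and 7.1 give
$$\mathbb E\|G\|_F^2\le(1+o(1))tg_t,\qquad\mathbb E\|G\|_3^3=O(t^2),\qquad\mathbb E\|\mathcal C\|_{\rm HS}^2=O(dt^{3/2}/a).\tag{8}$$
For the last bound, the event $\lambda_1>d$ has probability at most $e^{-d}$, and always $\|\mathcal C\|_{\rm HS}\le c_\lambda$.

**Derivatives.** Replacing $x$ by $x+w$ multiplies $hA_x$ on the left by $I+z$, where $z=\frac a2hwA_x^{-1}h^{-1}$. With $H=z+z^\dagger$, the expansion to second order is
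$$\log\|(I+z)^{\otimes t}u\|^2=\langle G,H+z^\dagger z-\tfrac12H^2\rangle+\tfrac12\langle H,\mathcal CH\rangle+\cdots.$$
The only other dependence of $\log p_x$ on $x$ is through $-t\log\operatorname{Tr}A_x^2$. Thus $\nabla\log p_x$ is the Hermitian part of $aA_x^{-1}h^{-1}Gh$, minus $atA_x/\operatorname{Tr}A_x^2$. For $p=2,3$,
$$\|\nabla\log p_x-aG\|_p=O\big(a\delta\|G\|_p+atd^{1/p-1}\big).\tag{9}$$
Recall that $a^2/d^3=1/(ng_k)$ and $g_t\le g_k$. By (8) and (9),
$$\mathbb E|s|_2^2\le(1+o(1))\frac tn,\qquad\mathbb E|s|_3^3=O\Big(\frac{a^3t^2}{d^4}\Big)=O\Big(\frac tn\cdot\frac{a\sqrt k}d\Big).$$

Each quadratic term containing $G$ has the form $a^2\operatorname{Tr}(G'wB'w)$, with $\|G'\|_F=O(\|G\|_F)$ and $\|B'\|_{\rm op}=O(1)$. The associated bilinear form has Hilbert–Schmidt norm $a^2\|G'\|_F\|B'\|_F$. The Hessian of $t\log\operatorname{Tr}A_x^2$ has operator norm $O(a^2t/d)$. Consequently,
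$$d^{-2}\,\mathbb E\|D_xs\|_{\rm HS}^2=O\Big(\frac{a^4}{d^4}\,\mathbb E\big[\|\mathcal C\|_{\rm HS}^2+d\|G\|_F^2+t^2\big]\Big)=O\Big(\frac{at}n\Big).$$

**The operator norm of $\mathcal J$.** On operators commuting with all $\Pi_\lambda$, the map $\Psi\mapsto e^{-c_\lambda r_*}h^{\otimes t}\Psi v$ is an isometry from the Frobenius norm into $L^2$, by Lemma 7.1. By Cauchy–Schwarz,
$$\mathbb E(\partial_w\log p_x)^2\le4\|\partial_w\Psi_x\|_F^2\le ta^2\|w\|_F^2/\|A_x\|_F^2.$$
Hence $\|\mathcal J\|\le2ta^2/d^2=(2d/g_k)\,t/n$. This completes parts 1 and 2.

**Constant $k$.** In this case $\|u-v\|=o(1)$ uniformly, so (9) gives $\|s-aG(v)/d\|_F=o(a/d)$. The refined outcome has density $(1+o(1))d^{-t}$ with respect to $\nu$. Part 3 follows with
$$\mathcal J^0=\frac{a^2}{d}\int|G(v))(G(v)|\;d^{-t}\,\mathrm d\nu.\qquad\square$$

*Proof of Lemma 7.1.* Write $\Gamma_b=\Gamma(e_b)$. The vector $\psi_r$ stays in its Schur subspace, and Itô's formula gives $\mathrm d\psi=\Gamma(\mathrm d\mathsf B)\psi-\frac12c_\lambda\psi\,\mathrm dr$. For Hermitian $O$,
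$$\mathrm d(\psi^\dagger O\psi)=\psi^\dagger\{\Gamma(\mathrm d\mathsf B),O\}\psi-\tfrac12\sum_b\psi^\dagger[\Gamma_b,[\Gamma_b,O]]\psi\,\mathrm dr .$$
Taking $O=I$ shows that $\|\psi\|^2$, stopped at $\zeta$, is a bounded martingale. This proves the first claim.

Now reweight the law by $\|\psi_{\gamma\wedge\zeta}\|^2$, and write $G_r=G(u_r)$ and $\mathcal C_r=\mathcal C(u_r)$. By optional stopping, the quantity to be bounded is the new expectation of $\|\mathcal C_{r_*}\|^2_{\rm HS}$. By Girsanov's theorem, $\mathrm d\widetilde{\mathsf B}=\mathrm d\mathsf B-2G_r\,\mathrm dr$ is Brownian up to time $\gamma\wedge\zeta$.

Take $O=\Gamma(w)$ and use $\sum_b[e_b,[e_b,w]]=2d\cdot w^\circ$. The Itô quotient rule gives
$$\mathrm dG_r=-d\cdot G_r^\circ\,\mathrm dr+2\,\mathcal C_r\,\mathrm d\widetilde{\mathsf B}.$$
Apply Itô's formula to $\|G_r\|_F^2$, which always lies in $[0,\|\lambda\|^2]$. We obtain
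$$4\,\mathbb E\int_0^{\gamma\wedge\zeta}\|\mathcal C_r\|_{\rm HS}^2\,\mathrm dr\le(1+2d\gamma)\|\lambda\|^2\le4\|\lambda\|^2.$$
The map $\mathcal C_r$ is positive with trace at most $c_\lambda$. It therefore remains to show that $\Pr[\zeta\le\gamma]\le e^{-d}$.

Up to time $\gamma\wedge\zeta$,
$$h_r-I=\int_0^r\mathrm d\widetilde{\mathsf B}\,h+\int_0^r(2G+\tfrac d2I)h\,\mathrm dr'.$$
Since $\|G\|_{\rm op}\le\lambda_1\le d$, the second term has norm at most $5d\gamma\le\delta/2$. If $\zeta\le\gamma$, some matrix element of the first term between two net vectors therefore reaches real part $\delta/4$. Each such real martingale has quadratic variation at most $4\gamma$. The exponential martingale inequality bounds the total probability by
$$9^{4d}\exp\big(-\delta^2/(128\gamma)\big)=9^{4d}\exp\big(-d/(128\sqrt a)\big)\le e^{-d}.\qquad\square$$

## 8 An Optimal Protocol

Let $\Delta_\lambda(B)$ be the product, over the columns $c$ of $\lambda$, of the leading principal minors of $B$ of size $\lambda'_c$. Keyl's measurement [Key06, OW16] on $\sigma^{\otimes t}$ returns a pair $(\lambda,U)$. Here $\lambda$ has the law in Fact 4.1. The joint density, relative to counting and Haar measure, is $\Delta_\lambda(U^\dagger\sigma U)$ times a factor depending only on $\lambda$ and $d$.

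Let $V_c$ consist of the first $\lambda'_c$ columns of $U$, and write $B_c=V_c^\dagger BV_c$. For $\Sigma\succ0$, put
$$q_\Sigma=\nabla_\Sigma\log\Delta_\lambda(U^\dagger\Sigma U)=\sum_cV_c\Sigma_c^{-1}V_c^\dagger .$$

**Lemma 8.1 (Rough estimate).** *Fix $\beta>0$. Let $\Pi$ be a known projector and $\varrho=\Pi\rho\Pi$. Suppose $\operatorname{Tr}\varrho\le w$, where $\sqrt a\le w\le1$. A $k$-copy protocol using at most $\beta n$ copies outputs $\tilde\varrho\in\mathcal H$ such that, with probability $1-o(1)$,*
$$\pm(\tilde\varrho-\varrho)\preceq C_\beta\frac ad\big(w^{1/4}I+w^{-1/4}\sqrt k\,\varrho\big).$$

**Lemma 8.2 (One efficient step).** *Fix $\beta,K>0$. Let $\beta I\preceq\Sigma\preceq KI$, let $\tau\Sigma=\tau\tilde\Sigma=1$, and suppose $\|\tilde\Sigma-\Sigma\|_{\rm op}=O(a)$. Apply Keyl's measurement to $T\asymp n/k$ blocks of $k$ copies of $\Sigma/d$. Set*
$$\widehat\Sigma=\tilde\Sigma+\frac{d^2}{Tkg_k}\sum_{j=1}^T\big(q^{(j)}_{\tilde\Sigma}\big)^\circ,\qquad a_T=\sqrt{\frac{d^3}{Tkg_k}}.$$
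*There is a coupling with a centered $\Xi\in\mathcal H$, of normalized covariance at most $(1+o(1))\mathrm{Id}$, such that*
$$\mathbb E|\widehat\Sigma-\Sigma-a_T\Xi|_1=o(a).$$
*For any deterministic projector $Q_0$, we have $|\Xi-Q_0\Xi Q_0|_1\le\kappa+o(1)$ with probability $1-o(1)$.*

*Proof of Proposition 5.2.* Fix a small $\beta$, and then a large $K$. The estimates below hold with probability $1-o(1)$. Constants in $O(\beta)$ and $O(\beta a)$ are absolute.

**Stage 1: locate the spectrum.** Apply Lemma 8.1 with $\Pi=I$ and $w=1$, and add a multiple of $I$ to make the trace one. The result $\tilde\rho=\rho+H$ satisfies
$$\operatorname{Tr}H=0,\qquad\pm H\preceq C'_\beta(a/d)D,\qquad D=I+\sqrt k\rho.\tag{10}$$
Condition on this outcome. Since $a\sqrt k/d\to0$, we get $\rho\preceq(1+o(1))(\tilde\rho+C'_\beta aI/d)$. Also $\|H\|_1=O(a)$.

Let $Q$ and $Q_0$ be the spectral projectors of $\tilde\rho$ for eigenvalues at most $K/d$ and at most $\sqrt a/d$, respectively. Then
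$$Q\rho Q\preceq\frac{2K}dI,\quad\operatorname{Tr}Q_0\rho\le2\sqrt a,\quad\|QHQ\|_{\rm op}=O\Big(\frac ad\Big),\quad\operatorname{rank}(I-Q)\le\frac{2d}K.$$
By (10) and Hölder's inequality, once $K$ is large enough,
$$\|H-QHQ\|_1\le2C'_\beta\frac ad\|(I-Q)D^{1/2}\|_F\|D^{1/2}\|_F\le2C'_\beta a\big(\sqrt{2/K}+o(1)\big)\le\beta a.\tag{11}$$
In particular, $|\operatorname{Tr}QHQ|\le\beta a$.

**Stage 2: estimate the nearly null corner.** Apply Lemma 8.1 with $\Pi=Q_0$ and $w=2\sqrt a$. This gives $\tilde\varrho$ with $\|\tilde\varrho-Q_0\rho Q_0\|_1=o(a)$.

**Stage 3: correct the estimate.** Measure each remaining copy with $\{Q,I-Q\}$. On outcome $Q$, keep the copy with probability $1-\beta$. In all other cases, replace it by $I/d$. The resulting state is $\Sigma/d$, where
$$\Sigma=I+(1-\beta)d\,(Q\rho Q)^\circ,\qquad\beta I\preceq\Sigma\preceq(2K+1)I.$$
Define $\tilde\Sigma$ by the same formula with $\tilde\rho$ in place of $\rho$. Apply Lemma 8.2 with $T=\lfloor(1-2\beta)n/k\rfloor$. Let $\mathcal P(B)=B-Q_0BQ_0$, and set
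$$\rho_1=\tilde\rho+\frac{\widehat\Sigma-\tilde\Sigma}{(1-\beta)d},\qquad\rho_2=\mathcal P(\rho_1)+\tilde\varrho .$$
The protocol outputs a state nearest to $\rho_2$ in trace norm.

**The error of $\rho_2$.** We have
$$\rho_1-\rho=H-(QHQ)^\circ+\frac{\widehat\Sigma-\Sigma}{(1-\beta)d}.$$
Put $a'=a_T/(1-\beta)=(1+O(\beta))a$. By (11) and Lemma 8.2,
$$\big\|\rho_2-\rho-(a'/d)\mathcal P(\Xi)\big\|_1=O(\beta a).\tag{12}$$
Hence $\|\rho_2-\rho\|_1\le(\kappa+O(\beta))a$.

**The distance from $\rho_2$ to a state.** Put $N=(a'/d)\Xi-QHQ$, so that $\mathbb E\|N\|_F^2=O(a^2/d)$. By (11) and (12), $\rho_2$ is within $O(\beta a)$ of
$$Q_0\rho Q_0+\mathcal P(\tilde\rho)+\mathcal P(N).$$
Let $Q_1=I-Q_0$, $b=\sqrt a/d$, and $E=(Q_0+Q_1/2)N$. Then $\mathcal P(\tilde\rho)\succeq bQ_1$ and $\mathcal P(N)=EQ_1+Q_1E^\dagger$. Completing the square gives
$$bQ_1+\mathcal P(N)+EE^\dagger/b\succeq0,\qquad\mathbb E\|EE^\dagger/b\|_1=O(a^{3/2}).$$
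So $\rho_2$ is within $O(\beta a)$ of a positive semidefinite matrix. Since $\tau(\mathcal P(\Xi))$ has mean zero and variance $O(d^{-2})$, (12) shows that this matrix has trace $1+O(\beta a)$. Normalizing it gives a state within $O(\beta a)$ of $\rho_2$.

The output therefore has error at most $(\kappa+O(\beta))a$. Choosing $\beta$ small completes the proof. $\square$

*Proof of Lemma 8.1.* Use $T=\lfloor\beta n/k\rfloor$ blocks, so that $T\to\infty$, and put $n'=Tk$. In each block, measure $\{\Pi,I-\Pi\}$ on every copy. Apply Keyl's measurement to the $t$ copies that pass, whose state is $\sigma=\varrho/\operatorname{Tr}\varrho$. Let $r=\lambda_1'$. An empty block contributes zero below.

Draw an upper triangular $R$ from the law of the QR factor of a standard complex Gaussian $d\times r$ matrix, reweighted by $\Delta_\lambda(R^\dagger R)$. Put $Z=V_1R$ and
$$\tilde\varrho=\frac1{n'}\sum_{j=1}^T(Z_jZ_j^\dagger-r_jI).$$
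Triangularity gives $\Delta_\lambda(R^\dagger BR)=\Delta_\lambda(B)\Delta_\lambda(R^\dagger R)$. So, given $t$, the pair $(\lambda,Z)$ has density $b_\lambda\Delta_\lambda(Z^\dagger\sigma Z)$ relative to standard Gaussian measure, with $b_\lambda$ not depending on $\sigma$. By homogeneity, this expression has total mass $(\operatorname{Tr}\sigma)^t$ for every $\sigma\succeq0$.

Fix a unit vector $z$ and $|\theta|\le1/2$, and put $p=z^\dagger\varrho z$. Change variables by $(I-\theta zz^\dagger)^{-1/2}$, and then average over the binomial variable $t$. This gives
$$\mathbb E\big[e^{\theta\|Z^\dagger z\|^2}(1-\theta)^r\big]=\mathbb E\Big(1+\frac{\theta\,z^\dagger\sigma z}{1-\theta}\Big)^t=\Big(1+\frac{\theta p}{1-\theta}\Big)^k .$$
Multiply over blocks, and use $\log(1-\theta)\ge-\theta-\theta^2$ and $\theta/(1-\theta)\le\theta+2\theta^2$:
$$\mathbb E\exp\Big(\theta n'z^\dagger(\tilde\varrho-\varrho)z-\theta^2\Big(\sum_jr_j+2n'p\Big)\Big)\le1.$$

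Lemma 4.2(1) gives $\mathbb Er^2=O(wk)$. By Chebyshev's inequality, $\sum_jr_j=O(T\sqrt{wk})$ with probability $1-o(1)$. Take $|\theta|=w^{-1/4}a\sqrt k/d=o(1)$. Outside a further event of probability $2e^{-6d}$,
$$|z^\dagger(\tilde\varrho-\varrho)z|\le|\theta|\big(O(\sqrt{w/k})+2p\big)+\frac{6d}{|\theta|n'}=O\Big(\frac ad\Big)z^\dagger D_wz,$$
where $D_w=w^{1/4}I+w^{-1/4}\sqrt k\varrho$. A union bound over $z\propto D_w^{-1/2}z'$, with $z'$ in a net, gives $\|D_w^{-1/2}(\tilde\varrho-\varrho)D_w^{-1/2}\|_{\rm op}=O(a/d)$. $\square$

*Proof of Lemma 8.2.* Put $F=kg_k$ and $\ell=\max\{\lambda_1,\lambda'_1\}$. By Lemma 4.2, $\mathbb E\ell^p=O(k^{p/2})$ for fixed $p$. Both $\mathbb E\|\lambda\|^2$ and $\mathbb E\|\lambda'\|^2$ equal $(1+o(1))F$. We identify $\lambda$ with the diagonal matrix of its rows, so that $\sum_cV_cV_c^\dagger=U\lambda U^\dagger$.

**Coupling to Haar measure.** Given $\lambda$, the log-density of $U$ has gradient of norm $\|[\Sigma,q_\Sigma]\|_F$. This is $O(\|\lambda\|)$ because $0\preceq q_\Sigma\preceq U\lambda U^\dagger/\beta$.

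Haar measure on $U(d)$ satisfies a log-Sobolev inequality with constant $O(1/d)$ [MM13, Theorem 15]. So the conditional law of $U$ has relative entropy $O(\|\lambda\|^2/d)$ with respect to it. By the Otto–Villani theorem [OV00], the squared 2-Wasserstein distance is at most $O(1/d)$ times this entropy. Thus there is a Haar unitary $U^0$, independent of $\lambda$, with
$$\mathbb E\big[\|U-U^0\|_F^2\mid\lambda\big]=O(k\ell/d^2).\tag{13}$$

Let $B\in\mathcal H$ be traceless with $\|B\|_{\rm op}=O(1)$, and define $B_c^0$ using $U^0$ in place of $U$. Concentration on the sphere and a net in $\mathbb C^{\lambda'_c}$ give $\mathbb E[\|B_c^0\|_{\rm op}^4\mid\lambda]=O((\lambda'_c/d)^2)$. Also $\|B_c-B_c^0\|_F=O(\|U-U^0\|_F)$. Conditionally on $\lambda$, therefore,
$$\mathbb E\sum_c\|B_c^0\|_F^2=O\Big(\frac{k\ell}d\Big),\qquad\mathbb E\sum_c\big(\|B_c^0\|_4^4+\|B_c-B_c^0\|_F^2\big)=O\Big(\frac{k\ell^2}{d^2}\Big).\tag{14}$$
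Averaged over $\lambda$, these bounds are $O(F/d)$ and $o(F/d)$. They apply in particular to $\Sigma-I$ and $\tilde\Sigma-I$.

**Bias.** Let $B'$ be another such matrix. We claim that
$$\mathbb E\sum_c\operatorname{Tr}(B_c\tilde\Sigma_c^{-1}B'_c\Sigma_c^{-1})=\frac Fd\big(\tau(BB')+o(1)\big).\tag{15}$$
The inverses are bounded. By (14) and Cauchy–Schwarz, replacing $B_c,B'_c$ by $B_c^0,B_c'^0$ costs $o(F/d)$. Replacing both inverses by $I$ then costs at most a constant times
$$\mathbb E\sum_c\|B_c^0\|_4\|B_c'^0\|_4\big(\|(\Sigma-I)_c\|_F+\|(\tilde\Sigma-I)_c\|_F\big)=o(F/d).$$
Finally, a Haar projector $\Pi$ of rank $r$ satisfies
$$\mathbb E\operatorname{Tr}(\Pi B\Pi B')=\frac{r(rd-1)}{d(d^2-1)}\operatorname{Tr}BB'.$$
Summing over $r=\lambda'_c$ proves (15).

Scores have mean zero, so $\mathbb E\langle q_\Sigma,B\rangle=0$. Also $\tilde\Sigma_c^{-1}-\Sigma_c^{-1}=\tilde\Sigma_c^{-1}(\Sigma-\tilde\Sigma)_c\Sigma_c^{-1}$. Apply (15) with $B'=(\Sigma-\tilde\Sigma)/a$ to get
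$$\frac dF\,\mathbb E\langle q_{\tilde\Sigma},B\rangle=\tau(B(\Sigma-\tilde\Sigma))+o(a),$$
uniformly in $B$. By duality, $|\mathbb E\widehat\Sigma-\Sigma|_1=o(a)$.

**Fluctuations.** We have
$$\|q_{\tilde\Sigma}-U^0\lambda U^{0\dagger}\|_F^2=O\Big(\ell\sum_c\|(\tilde\Sigma-I)_c\|_F^2+\ell^2\|U-U^0\|_F^2\Big).$$
By (13) and (14), its expectation is $O(k^2/d+k^{5/2}/d^2)=o(F)$. Couple the blocks independently. Let $\xi_j$ be the value of $\sqrt{d/(TF)}\,(U^0\lambda U^{0\dagger})^\circ$ in block $j$, and let $\Xi=\sum_j\xi_j$. Variances add, so
$$\mathbb E|\widehat\Sigma-\mathbb E\widehat\Sigma-a_T\Xi|_2^2=o(a^2).$$
By unitary invariance, the covariance of $\Xi$ is a scalar on traceless matrices. Since $\mathbb E|\Xi|_2^2=(\mathbb E\|\lambda\|^2-k^2/d)/F\to1$, the normalized covariance is at most $(1+o(1))\mathrm{Id}$.

**Trace norm.** The map $\mathcal P(B)=B-Q_0BQ_0$ is an orthogonal projection on $\mathcal H$, and it has norm at most two in every Schatten norm. Hence
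$$\sum_j\mathbb E|\mathcal P\xi_j|_3^3=O\Big(T\Big(\frac d{TF}\Big)^{3/2}\frac{k^2}d\Big)=O\Big(\frac{a\sqrt k}d\Big)=o(1).$$
Let $N$ be Gaussian with the covariance of $\mathcal P\Xi$. Adding an independent centered Gaussian turns $N$ into $1+o(1)$ times a GUE matrix. By Jensen's inequality, $\mathbb E|N|_1\le\kappa+o(1)$.

Apply Lemma 4.3 to $\tau(Zf(Z))$, and then let $\alpha\to0$. This gives $\mathbb E|\mathcal P\Xi|_1\le\kappa+o(1)$. Finally, $|\xi_j|_1\le2k/\sqrt{dTF}$, so the Efron–Stein inequality gives $\operatorname{Var}|\mathcal P\Xi|_1=O(k^2/(dF))=o(1)$. $\square$
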